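# Constrained quantization on the Veronese surface: a sharp criterion for hexagonal optimal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the uniform distribution on a circle, with a concentric circle as the constraint, the optimal sets of $n$-points are regular polygons. We determine how far this regularity extends to the two-dimensional analogue, in which the constraint is the Veronese surface in $\mathbb R^5$ and the error is the squared Euclidean distance. Let $P$ have finite second moment and be invariant under the symmetries of the surface, and suppose that almost every point has a unique nearest point on it. Each such point induces a quadratic form on the surface, whose level ellipses have an axis ratio $L\ge1$. For a suitably weighted law $\nu$ of $L$, put
$$K=\sup_{T>1}\ \log T\int_{L\ge T}L\,d\nu .$$
If $K$ is below an absolute constant, we prove that the optimal sets are asymptotically hexagonal, and we find the constrained quantization coefficient. If $K$ is above a second absolute constant, they are not asymptotically hexagonal, and a rippled lattice does strictly better. Consequently, the hexagon theorem for the uniform distribution on the surface survives a small admixture of $P$ if and only if $K<\infty$.

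## 1. Introduction

To quantize a random vector is to replace it with one of finitely many representatives, chosen so that little is lost on average. The problem arises in source coding, numerical integration and facility location (see [GL]). In the constrained version, introduced by Pandey and Roychowdhury [PR], the representatives must lie in a given closed set $S$. For a Borel probability measure $P$ with finite second moment, the *distortion error* of a finite set $\alpha$ and the *$n$th constrained quantization error* are
$$V(P;\alpha)=\int\min_{a\in\alpha}\|x-a\|^2\,dP(x),\qquad V_n=\inf\{V(P;\alpha):\alpha\subseteq S,\ 1\le \operatorname{card}\alpha\le n\}.$$
A minimizer is an *optimal set of $n$-points*. For compact $S$, minimizers exist and $V_n$ decreases to $V_\infty=\int\operatorname{dist}(x,S)^2dP$. If $n(V_n-V_\infty)$ has a finite positive limit, then the constrained quantization dimension is two, and the limit is the *constrained quantization coefficient*.

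We identify $\mathbb R^5$ with the real symmetric $3\times3$ matrices of trace one, with the Frobenius distance. The constraint is the *Veronese surface*
$$S=\{uu^T:u\in\mathbb R^3,\ |u|=1\}.$$
If $M$ has eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$, and $u_1,u_2,u_3$ are the coordinates of $u$ in a corresponding orthonormal eigenbasis, then
$$\|M-uu^T\|^2-\operatorname{dist}(M,S)^2=2(\lambda_1-\lambda_2)u_2^2+2(\lambda_1-\lambda_3)u_3^2. \tag{1}$$
In particular, $M$ has a unique nearest point on $S$ exactly when $\lambda_1>\lambda_2$.

**Definition 1.1.** We call $P$ *admissible* if it has finite second moment, is invariant under orthogonal conjugation, and satisfies $P(\lambda_1=\lambda_2)=0$. Put
$$L=\sqrt{\frac{\lambda_1-\lambda_3}{\lambda_1-\lambda_2}},\qquad W=\int2(\lambda_1-\lambda_3)\,dP .$$
Let $\nu$ be the law of $L$ under the probability measure $2W^{-1}(\lambda_1-\lambda_3)\,dP$, and define
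$$K(P)=K(\nu)=\sup_{T>1}\ \log T\int_{[T,\infty)}L\,d\nu(L)\in[0,\infty].$$

The form (1) leads to a planar problem. Let $e_\phi=(\cos\phi,\sin\phi)$, and let $J$ be the rotation through $\pi/2$. For $L\ge1$ put
$$|\xi|_\phi^2=L^{-2}\langle\xi,e_\phi\rangle^2+\langle\xi,Je_\phi\rangle^2 .$$
Write $d_\phi(x,X)$ for the distance from $x$ to $X\subseteq\mathbb R^2$ in this norm, and $\mathbb E$ for the mean over $\phi\in[0,2\pi)$. Set
$$f_L(x,X)=\mathbb E\,d_\phi(x,X)^2,\qquad f_\nu=\int f_L\,d\nu(L).$$
Let $\Lambda$ be the hexagonal lattice of covolume one with a horizontal shortest vector, and let $H$ be its Voronoi hexagon at the origin. Define
$$h(L)=\int_Hf_L(x,\Lambda)\,dx,\qquad h_\nu=\int h(L)\,d\nu(L).$$
Thus $h(1)=5/(18\sqrt3)$ is the classical planar quantization constant.

**Definition 1.2.** Let $\alpha_n\subseteq S$ have at most $n$ elements. Using coordinates in a Haar-distributed orthonormal basis of $\mathbb R^3$, put
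$$X_n=\sqrt{n/2\pi}\ \{(u_2,u_3):uu^T\in\alpha_n,\ u_1>0\}.$$
This is $\alpha_n$ seen from a random point of $S$ and magnified to unit density. The sequence $(\alpha_n)$ is *asymptotically hexagonal* if $X_n$ converges in law to a uniformly translated and rotated copy of $\Lambda$. Convergence refers to the Fell topology, that is, local convergence of closed sets.

**Theorem 1.3.** *There are absolute constants $0<c_0<C_0<\infty$ such that the following hold for every admissible $P$ and every sequence $(\alpha_n)$ of optimal sets of $n$-points.*

*(i) If $K(P)\le c_0$, then $(\alpha_n)$ is asymptotically hexagonal, and*
$$\lim_{n\to\infty}n(V_n-V_\infty)=2\pi Wh_\nu .$$

*(ii) If $C_0\le K(P)\le\infty$, then no subsequence of $(\alpha_n)$ is asymptotically hexagonal, and*
$$\limsup_{n\to\infty}n(V_n-V_\infty)<2\pi Wh_\nu .$$

We do not compute $c_0$ and $C_0$, and the theorem does not decide the range between them. For perturbations, however, it gives an exact criterion.

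**Corollary 1.4.** *Let $P_0,P_1$ be admissible, with $K(P_0)<c_0$, and put $P_\varepsilon=(1-\varepsilon)P_0+\varepsilon P_1$. If $K(P_1)<\infty$, the conclusions of (i) hold for $P_\varepsilon$ for all sufficiently small $\varepsilon>0$. If $K(P_1)=\infty$, the conclusions of (ii) hold for every $\varepsilon\in(0,1]$.*

*Proof.* We have $\nu_\varepsilon=(1-t)\nu_0+t\nu_1$, where $t=\varepsilon W_1/W_\varepsilon$. Hence $tK(P_1)\le K(P_\varepsilon)\le K(P_0)+tK(P_1)$. ∎

**Example 1.5.** The uniform distribution on a conjugation orbit with $\lambda_1>\lambda_2$ has $K=L\log L$. In particular, $K=0$ for $S$ and for its positive dilates about $I/3$. The uniform distribution on a sufficiently thin tube around $S$ has $K<c_0$.

For a borderline family, write $\delta=\lambda_1-\lambda_2$ and $g=\lambda_1-\lambda_3$. Let $P$ have density proportional to $\delta^{-3/2}(\log(2/\delta))^{-p}$ on $\{g\le1\}$. By Weyl's integration formula, Lebesgue measure induces a multiple of $\delta g(g-\delta)\,d\delta\,dg$. Therefore $\int_{[T,\infty)}L\,d\nu$ is infinite for $p\le1$, and is of order $(\log T)^{1-p}$ as $T\to\infty$ for $p>1$. So $K(P)<\infty$ exactly when $p\ge2$.

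### 1.6. Motivation and work done

For $2\times2$ matrices, the set $\{uu^T\}$ is a circle, and the conjugation orbits are the circles concentric with it. This is the setting of [PR, Theorem 4.3], where the optimal sets are regular polygons whatever the two radii are. Section 7 of [PR] asks how curvature affects optimal configurations, and whether they are stable under perturbations of $P$.

On a circle, moving the source away from the constraint only multiplies the excess error by a constant. On a surface, it also changes the shape of the error. One set of points must then serve many quadratic forms at once. Theorem 1.3 shows how much of this mismatch the hexagonal pattern can tolerate.

The logarithm in $K$ has a geometric source. Each primitive vector $v\in\Lambda$ gives a family of empty corridors, into which long ellipses fit. For large $L$, a wave of frequency $k$ bends their walls and gains an amount of order $k^2L/|v|^2$ when $|v|\le1/k$. These gains add up to order $k^2L\log(1/k)$. Most of our work is to show that arbitrary configurations, including those with defects, obey a matching bound.

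### 1.7. Relation to the quantization and crystallization literature

The case $L\equiv1$ is essentially the hexagon theorem of L. Fejes Tóth [FT] and Newman [N]. Its stability was proved by G. Fejes Tóth [GFT] and Gruber [G], the latter also on Riemannian surfaces. Bourne, Peletier and Theil [BPT] and Bourne and Cristoferi [BC] proved crystallization with a penalty on the masses of the cells. In all these results, a single metric is in force near each point, and the energy is a sum over the cells of one tessellation. Here each form has its own tessellation, and the range of interaction may be unbounded.

For general constraints, Qian [Q] bounds $V_n-V_\infty$ through the projection of $P$ onto $S$, and obtains lower estimates of Zador type. Quadratic forms known only to the encoder also appear in the high-resolution bounds of Zheng, Duni and Rao [ZDR]. These works do not determine the optimal pattern. We know of no earlier crystallization theorem for a mixture of anisotropic forms such as $f_\nu$.

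The plan of isolating defects, constructing lattice charts and applying the rigidity theorem of [FJM] is due to Theil [T], who used it for pair potentials. Proposition 4.1 is a quantitative form of the classical proof of the hexagon theorem. The new estimates are those of Sections 3 and 5.

### 1.8. Delineation

Section 2 collects preliminary facts. Section 3 bounds the error of a deformed lattice from below. Section 4 extends the bound to arbitrary planar sets when $K$ is small. Section 5 constructs a better set than $\Lambda$ when $K$ is large. Section 6 transfers both results to $S$, and Section 7 lists open questions.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants. In particular, they do not depend on $L$. Let $R_\theta$ be the rotation through $\theta$, and write $\langle\xi,\xi'\rangle_\phi=\langle A\xi,\xi'\rangle$ for the inner product of $|\cdot|_\phi$. Then
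$$\frac{|\xi|}{L}\le|\xi|_\phi\le|\xi|,\quad |A\xi|\le|\xi|_\phi,\quad |\xi|_{\phi+\theta}=|R_{-\theta}\xi|_\phi,\quad \big|\partial_\phi|\xi|_\phi^2\big|\le L|\xi|_\phi^2. \tag{2}$$

**Note 2.1.** A matrix $G$ with Frobenius norm $|G|$ has operator norm at most $L|G|$ for $|\cdot|_\phi$. If $G$ maps the line $\mathbb Re_\phi$ into itself, the bound improves to $|G|$. To see both, conjugate by $\operatorname{diag}(1/L,1)$ in the basis $e_\phi,Je_\phi$.

**Fact 2.2.** Let $B$ be a disc and let $y,U:B\to\mathbb R^2$ be Lipschitz. We use the following known results, whose constants do not depend on $B$.

(a) *Rigidity* [FJM]. Some $R\in SO(2)$ satisfies $\|\nabla y-R\|_{L^2(B)}\le C\|\operatorname{dist}(\nabla y,SO(2))\|_{L^2(B)}$.

(b) *Korn's inequality* (see [CDM]). If the antisymmetric part of $\nabla U$ has mean zero on $B$, then $\|\nabla U\|_{L^4(B)}\le C\|\nabla U+\nabla U^T\|_{L^4(B)}$.

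(c) *Euler's bound* [BC, Lemma 2.6]. In a partition of a square into $N$ convex polygons, the numbers of sides add up to at most $6N$.

Given $L$ and $\phi$, let $v$ be a shortest nonzero vector of $\Lambda$ for $|\cdot|_\phi$. Define $w$ by $\langle v,w\rangle_\phi=0$ and $\det(v,w)=1$. Let $\mathcal V$ be the Voronoi cell of the origin for this norm, and put $\rho=\max_{\mathcal V}|\cdot|_\phi$.

**Proposition 2.3.** *(i) We have $|v|_\phi|w|_\phi=1/L$, $Aw=|w|_\phi^2Jv$, and*
$$|v|_\phi^2\le\tfrac43|w|_\phi^2,\qquad \tfrac12|w|_\phi\le\rho\le|w|_\phi,\qquad \tfrac1{2L}\le\rho\le1 .$$
*Every vector of $\Lambda\setminus\mathbb Zv$ has norm at least $|w|_\phi$. A primitive $v'\in\Lambda$ with $L|v'|_\phi^2<1$ equals $\pm v$.*

*(ii) The cell $\mathcal V$ contains $sv+tw$ whenever $|s|\le\frac12$ and $|t|\le\frac12-|v|_\phi^2/(8|w|_\phi^2)$. The last bound is at least $\frac13$.*

*(iii) For $t>0$, the proportion of angles with $L\rho^2>t$ is at most $C/t$. Consequently,*
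$$\mathbb E\rho\le CL^{-1/2},\qquad \mathbb E\rho^2\le CL^{-1}\log(2L),\qquad\mathbb E\rho^4\le CL^{-1}. \tag{3}$$

*Proof.* The two identities follow from $\det A=L^{-2}$ and $Aw\perp v$. The lattice lies on the lines $\mathbb Rv+iw$, $i\in\mathbb Z$, with spacing $v$ on each. Hence
$$|v|_\phi^2\le|w|_\phi^2+\tfrac14|v|_\phi^2,\qquad |w|_\phi^2\le4\rho^2\le|v|_\phi^2+|w|_\phi^2.$$
The Euclidean covering radius of $\Lambda$ lies between $\frac12$ and $1$, which gives the remaining bounds on $\rho$. The description by lines also applies to $v'$. It shows that vectors outside $\mathbb Zv'$ have norm at least $1/(L|v'|_\phi)>|v'|_\phi$. This proves (i).

For (ii), the origin is a nearest point on its own line. The other lines are no closer, because $t^2|w|_\phi^2+\frac14|v|_\phi^2\le(1-|t|)^2|w|_\phi^2$.

If $L\rho^2>t$, then $|v|_\phi<r:=(Lt)^{-1/2}$, and so $|v|\le Lr$. A fixed lattice vector $v'\neq0$ satisfies $|v'|_\phi<r$ for a proportion at most $Cr/|v'|$ of the angles. Summing over $0<|v'|\le Lr$ gives $CLr^2=C/t$. Integrating this bound, with $L\rho^2\le L$, gives (3). ∎

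## 3. Planar quantization when the elements lie on a deformed lattice

A *displacement* is a continuous map $U:\mathbb R^2\to\mathbb R^2$ that is affine on each triangle of the equilateral triangulation of $\Lambda$. Its linear strain on a lattice edge $\gamma=[p,q]$ is
$$\epsilon_\gamma(U)=\langle U(p)-U(q),p-q\rangle/|p-q|^2 .$$
Given $x$ and $\phi$, let $a\in\Lambda$ be nearest to $x$ for $|\cdot|_\phi$. Write $\xi=x-a$ and $\delta U=U(x)-U(a)$. The linear term of our expansion will be
$$\ell(U)=2\int_H\mathbb E\langle\xi,\delta U\rangle_\phi\,dx,\qquad \ell_b(U)=\ell(U(b+\cdot))\quad(b\in\Lambda).$$

**Proposition 3.1.** *For each $L\ge1$ there are numbers $\sigma_\gamma$, indexed by the lattice edges in $B(0,10L)$ and invariant under the dihedral group of $H$, such that*
$$\ell(U)=\sum_\gamma\sigma_\gamma\epsilon_\gamma(U)\ \text{ for every displacement }U,\qquad\sum_\gamma|\sigma_\gamma|\le C .$$

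*Proof.* The functional $\ell$ is invariant under the dihedral group. By the Hahn–Banach theorem and averaging over the group, it suffices to prove $|\ell(U)|\le C$ when all these strains lie in $[-1,1]$ and $U$ commutes with the group.

Such a $U$ is odd. By reflection symmetry, the antisymmetric part of $\nabla U$ has mean zero on every disc centred at $0$. Korn's and Morrey's inequalities give, with $R=4L\rho$,
$$|U(z)-U(z')|\le C(R|z-z'|)^{1/2}\qquad(z,z'\in B(0,R)). \tag{4}$$

For fixed $\phi$, the map $x\mapsto\xi$ carries $H$ to $\mathcal V$ and preserves area. We make three replacements in $\int_H\langle A\xi,\delta U\rangle dx$.

- Replace $\delta U=U(x)+U(\xi-x)$ with $U(\xi)$. Since $|x|\le1$, the error is at most $C\rho R^{1/2}$.
- Replace $\mathcal V$ with $\{sv+tw:|s|,|t|\le\frac12\}$. Both sets have area one, so Proposition 2.3(ii) bounds the error by $C\rho R|v|_\phi^2/|w|_\phi^2\le C$.
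- Replace $\xi=sv+tw$ with $tw$. The error is at most $C|v|_\phi R+C\rho(RL|v|_\phi)^{1/2}$, where $|v|_\phi R\le4$.

Each error is at most $C(1+L^{1/2}\rho)$, which has bounded mean by (3). It remains to bound $\mathbb E\Theta$, where
$$\Theta(\phi)=\int_{-1/2}^{1/2}t\,\langle Aw,U(tw)\rangle\,dt .$$

If $L|v|_\phi^2\ge1$, then $|\Theta|\le CL\rho^2\le C$. Otherwise, pair $\phi$ with its mirror image $\phi^*$ in the direction of $v$. By Proposition 2.3(i), the shortest vectors for $\phi^*$ are again $\pm v$, so the pairing is a measure-preserving involution.

Let $\Sigma$ be the reflection in $\mathbb Rv$. Then $A^*=\Sigma A\Sigma$ and $w^*=-\Sigma w$. Hence $A^*w^*=Aw$ and $|w+w^*|=2/|v|\le2$. Since $U$ is odd, (4) gives $|\Theta(\phi)+\Theta(\phi^*)|\le C\rho R^{1/2}$. This too has bounded mean. ∎

For a compactly supported displacement with unitary Fourier transform $\widehat U$, put $\mathcal E(U)=\|\nabla U\|_2^2$ and
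$$\mathcal E_L(U)=\int\Big[1+\min(1,L|k|)^2\log\big(2+|k|^{-1}\big)\Big]|k|^2|\widehat U(k)|^2\,dk .$$
We also use the truncated error $f_{L,r}(z,X)=\mathbb E\min\{d_\phi(z,X)^2,r^2/L^2\}$.

**Proposition 3.2.** *Let $U$ be a compactly supported displacement with $\|\nabla U\|_\infty$ below a sufficiently small absolute constant, and let $y=\mathrm{id}+U$. Let $B\subset\Lambda$ be finite and put $G=B+H$. Then, for all $L\ge1$ and $r>0$,*
$$\int_{y(G)}f_{L,r}(z,y(\Lambda))\,dz\ge h(L)|y(G)|+\sum_{b\in B}\ell_b(U)-CL\,\mathcal E_L(U)-C|G|\,\mathbb E\big[\rho^2\mathbf 1_{2L\rho>r}\big].$$

*Proof.* **Step 1: turning the ellipse with the deformation.** Fix a smooth probability density $\chi$ supported in the unit disc. Put $U^0=U*L^{-2}\chi(\cdot/L)$ and $U^1=U-U^0$. Then
$$|\widehat{U^1}(k)|\le C\min(1,L|k|)\,|\widehat U(k)| . \tag{5}$$
For $a\in\Lambda$, let $m(a)$ be the mean of $|\nabla U|$ on $B(a,7L)$. We have $\sum_am(a)^2\le C\mathcal E(U)$. On $B(a,6L)$ we have $|\nabla U^0|+L|\nabla^2U^0|\le Cm(a)$.

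Let $\theta=\theta(x,\phi)$ be the angle from $e_\phi$ to $(I+\nabla U^0(x))e_\phi$, and write $\theta'=\partial_\phi\theta$. Then $|\theta|+|\theta'|\le C|\nabla U^0(x)|$, so $\phi\mapsto\phi+\theta$ is a diffeomorphism of the circle. With $x$ and $\phi$ fixed, put
$$\tilde y=R_{-\theta}\,y,\qquad\tilde U=\tilde y-\mathrm{id}.$$
By the smallness assumption, $|\nabla\tilde U|\le\frac1{10}$ everywhere.

Let $x\in a+\mathcal V$ and $E_a=\{z:|z-a|_\phi\le6\rho\}$. The derivative of $\tilde U-R_{-\theta}U^1$ at $x$ has size at most $Cm(a)$ and preserves $\mathbb Re_\phi$. On $E_a$ this derivative varies by at most $C\rho\,m(a)$. By Note 2.1, $\tilde U-R_{-\theta}U^1$ is $CL\rho\,m(a)$-Lipschitz on $E_a$ for $|\cdot|_\phi$. Define
$$o(a)=\operatorname{diam}U^1(E_a),\qquad M(a)=\sup_{i\in\mathbb Z\setminus0}\frac{|U^1(a+iv)-U^1(a)|}{|i|},$$
$$\omega(a)=C\Big(L\rho^2m(a)+o(a)+\frac{\rho}{|v|_\phi}M(a)\Big).$$
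The number $\omega=\omega(a)$ depends on $\phi$ but not on $x$. Vectors of $\Lambda\setminus\mathbb Zv$ have norm at least $\rho$. So, for a suitable $C$,
$$|\tilde U(z)-\tilde U(z')|_\phi\le\omega,\qquad \rho\,|\tilde U(b)-\tilde U(a)|_\phi\le\omega|b-a|_\phi \tag{6}$$
for all $z,z'\in E_a$ and $b\in\Lambda\cap E_a$.

**Step 2: the gain from changing the nearest point.** Put
$$q=|\xi|_\phi^2+2\langle\xi,\tilde U(x)-\tilde U(a)\rangle_\phi,\qquad\Gamma=\Big(q-\min\{d_\phi(\tilde y(x),\tilde y(\Lambda))^2,4\rho^2\}\Big)_+ .$$
We claim that
$$\int_{a+\mathcal V}\Gamma\,dx\le C\omega(a)^2 . \tag{7}$$
If $\omega\ge\rho$, then $\Gamma\le3\omega^2$. Suppose that $\omega<\rho$, and let $b\in\Lambda$ minimize $|\tilde y(x)-\tilde y(b)|_\phi$. Comparison with $a$ shows that the minimum is at most $2\rho$. Hence $|b-x|\le3L\rho$.

Let $b'$ be the orthogonal projection of $b$ on $x+\mathbb Re_\phi$. Then $|b'-x|_\phi\le3\rho$, so $b'\in E_a$. The component of $\tilde y(b)-\tilde y(b')$ along $Je_\phi$ has size at least $\frac9{10}|b-b'|$. By (6), it has size at most $2\rho+\omega$. Thus $|b-b'|\le4\rho$. It follows that $|b-x|_\phi\le5\rho$, and so $b\in E_a$.

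Put $p=b-a$. Expanding $|\tilde y(x)-\tilde y(b)|_\phi^2$, dropping its term quadratic in $\tilde U$, and using (6), we obtain
$$\Gamma\le\big(4\omega|p|_\phi-|p|_\phi^2+2\langle\xi,p\rangle_\phi\big)_+ .$$
If $p=iv$ with $|i|\ge2$, then $2\langle\xi,p\rangle_\phi\le\frac12|p|_\phi^2$, so $\Gamma\le8\omega^2$. Otherwise $p=0$, or $p=\pm v$, or $\rho\le|p|_\phi\le6\rho$. Let $\tau\in[0,1]$ be the largest number with $\xi\in(1-\tau)\mathcal V$. Then $2\langle\xi,p\rangle_\phi\le(1-\tau)|p|_\phi^2$. In every case,
$$\Gamma\le8\omega^2+|v|_\phi(4\omega-\tau|v|_\phi)_++6\rho(4\omega-\tau\rho)_+ .$$
For $\xi$ uniform on $\mathcal V$, the variable $\tau$ has density $2(1-\tau)\le2$. Integration gives (7).

**Step 3: summing the gains.** We show that
$$\mathbb E\sum_a\omega(a)^2\le CL\,\mathcal E_L(U). \tag{8}$$
The term containing $m$ contributes at most $CL^2\,\mathbb E\rho^4\,\mathcal E(U)\le CL\,\mathcal E(U)$.

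For the other two terms, let $g(z)=\operatorname{ess\,sup}_{B(z,20)}|\nabla U^1|$. Because $\nabla U$ is constant on the lattice triangles, and convolution with a probability density contracts $L^2$, we have $\|g\|_2^2\le C\mathcal E(U)$.

The Hardy–Littlewood maximal inequality on each row $a+\mathbb Zv$ gives
$$\sum_aM(a)^2\le C\sum_a|U^1(a+v)-U^1(a)|^2\le C\|g\|_2^2+C\int\min(1,|k||v|)^2|\widehat{U^1}|^2dk .$$
Also $\rho^2/|v|_\phi^2\le L^{-2}|v|_\phi^{-4}$. For a fixed vector $v'$, the mean of $L^{-2}|v'|_\phi^{-4}$ is at most $CL|v'|^{-4}$. We sum over all possible values $v'$ of $v$, using (5) and
$$\sum_{v'\in\Lambda\setminus0}|v'|^{-4}\min(1,|k||v'|)^2\le C|k|^2\log(2+|k|^{-1}).$$
This bounds the term containing $M$ as required.

Finally, write $U^1=U'+U''$, where $U'$ is the part with frequencies $|k|\le L^{-1/4}$. Then $\|U''\|_2^2\le CL^{1/2}\mathcal E(U)$. For $z\in a+H$, the ellipse $E_a$ lies within distance $7$ of the segment $I_z=z+[-6L\rho,6L\rho]e_\phi$, whose length is at least $6$. The one-dimensional Sobolev inequalities give, for almost every such $z$,
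$$o(a)^2\le CL\rho\int_{I_z}|\nabla U'|^2+C\int_{I_z}\big(|U''|^2+|\nabla U''|^2+g^2\big).$$
Integrating over $z$ and summing over $a$, we find
$$\sum_ao(a)^2\le CL^2\rho^2\|\nabla U'\|_2^2+CL^{3/2}\rho\,\mathcal E(U).$$
On the frequencies of $U'$ we have $\log(2L)\le4\log(2+|k|^{-1})$. Now (3) and (5) give (8).

**Step 4: changing variables.** Let $j=\det\nabla y(x)$. Substitute $z=y(x)$, and replace the angle with $\phi+\theta$. By (2), the integral in the statement is at least
$$\int_G\mathbb E\Big[j(1+\theta')\big(q-\Gamma-4\rho^2\mathbf 1_{2L\rho>r}\big)\Big]dx .$$
Here $0<j(1+\theta')\le2$, so (7) and (8) control the term containing $\Gamma$.

Write $d^2=d_\phi(x,\Lambda)^2=|\xi|_\phi^2$. This function is Lipschitz in $\phi$, with $\partial_\phi d^2=-2\langle\xi,J\xi\rangle_\phi$ almost everywhere. Moreover,
$$\tilde U(x)-\tilde U(a)=\delta U-\theta J\xi+O(\theta^2|\xi|+|\theta||\delta U|).$$
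Since $|\xi|\le L$ and $|\xi|_\phi\le1$, it follows that
$$j(1+\theta')q=jd^2+j\,\partial_\phi(\theta d^2)+2\langle\xi,\delta U\rangle_\phi+O\big(Lm(a)^2+L|\nabla U(x)|^2+L^{-1}|\delta U|^2\big).$$
For $|\xi|\le L$ we have $\sum_a|U(a+\xi)-U(a)|^2\le CL^2\mathcal E(U)$. So the remainder integrates to $O(L\,\mathcal E(U))$.

The second term has mean zero in $\phi$, and the third gives $\sum_b\ell_b(U)$. For the first term, the lattice triangles cut each $b+H$ into six congruent pieces. On each piece, $j$ is constant and $f_L(\cdot,\Lambda)$ has mean $h(L)$. So the first term gives $h(L)|y(G)|$. ∎

## 4. Planar quantization when $K$ is small and the elements are arbitrary

In this section, $X$ is a set of $N$ points in the interior of a square $\Omega$ of area $N$. A *cell* is a Euclidean Voronoi cell in $\Omega$. Put
$$D=\int_\Omega f_1(z,X)\,dz-Nh(1)+\sqrt N .$$

**Proposition 4.1.** *There are numbers $\eta_a\ge0$, $a\in X$, with $\sum_a\eta_a^2\le D-\sqrt N$ and the following properties. The cell of $a$ has area at most $C(1+\eta_a^2)$. If $\eta_a\le c$, it is a hexagon whose vertices are within $C\eta_a$ of those of a regular hexagon of area one centred at $a$.*

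*Proof.* Join each $a$ to the vertices of its cell. Consider one resulting triangle $T$, with area $s$, angle $t$ at $a$, and adjacent sides $p,q$. Its second moment about $a$ is
$$m_T=\frac s6(p-q)^2+\frac{s^2}{3g(t)},\qquad g(t)=\frac{\sin t}{2+\cos t}.$$
On $(0,\pi)$ we have $g''=2\sin t\,(\cos t-1)/(2+\cos t)^3<0$. So the tangent line $\bar g$ to $g$ at $\pi/3$ satisfies $\bar g(0)>0$ and $\bar g-g\ge c(t-\pi/3)^2$. With $\mu=3h(1)=1/(6g(\pi/3))$, put
$$\delta_T=m_T-\frac{2\mu s}3+\frac{\mu^2}3\bar g(t)=\frac s6(p-q)^2+\frac{(s-\mu g)^2}{3g}+\frac{\mu^2}3(\bar g-g).$$
Then
$$\delta_T\ge c\big[(t-\tfrac\pi3)^2+(s-\tfrac16)^2+s(p-q)^2\big].$$
The areas add up to $N$, the angles add up to $2\pi N$, and there are at most $6N$ triangles. Hence $\sum\delta_T\le\sum m_T-Nh(1)$.

Let $\eta_a^2$ be the sum of $\delta_T$ over the cell of $a$. The assertion on the shape follows from the lower bound on $\delta_T$. For the area, note that $s\le C(1+\delta_T)$. At most twelve triangles of a cell have $t\ge\pi/6$, and all the others have $\delta_T\ge c$. ∎

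Fix a small absolute constant $\eta_0>0$. Call $a$ and its cell *regular* if $\eta_a\le\eta_0$ and the cell does not meet $\partial\Omega$. Let $Z$ be the union of the other cells. Their number and total area are $O(D)$. Define the 1-Lipschitz function
$$r(z)=\sup\Big\{r\ge0:\ B(z,r)\cap Z=\emptyset,\ \sum_{a\in X\cap B(z,r)}\eta_a^2\le\eta_0^2\Big\}.$$
If $z\in\Omega\setminus Z$, a nearest point of $Z$ also belongs to a regular cell. It is therefore within distance one of an irregular point of $X$. Together with Markov's inequality, this gives
$$|\{z\in\Omega:r(z)\le t\}|\le Ct^2D\qquad(t\ge1). \tag{9}$$

At a Voronoi vertex farther than $5$ from $Z$, exactly three cells meet, since their angles are close to $2\pi/3$. Their generators form a *regular triangle*. These Delaunay triangles have disjoint interiors and cover the points farther than $7$ from $Z$. All but $O(D)$ points of $X$ belong to exactly six of them. So there are $2N+O(D)$ regular triangles, of total area $N+O(D)$.

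Let $l$ be the edge length of $\Lambda$. For an edge $\beta$ of a regular triangle, define its *strain* by $s_\beta=\frac12(|\beta|^2/l^2-1)$. If $a$ is an endpoint of $\beta$, then $|s_\beta|\le C\eta_a$. A regular triangle has area $\frac12+\frac13\sum s_\beta+O(\sum s_\beta^2)$, with the sums over its sides. All but $O(D)$ edges belong to two regular triangles. Adding the areas, we obtain
$$\sum_\beta s_\beta^2\le CD,\qquad\Big|\sum_\beta s_\beta\Big|\le CD . \tag{10}$$

**Proposition 4.2.** *There is an absolute constant $L_1>1$ such that, for $1\le L\le L_1$,*
$$\int_\Omega f_L(z,X)\,dz\ge Nh(L)+\tfrac12D-\sqrt N .$$

*Proof.* Let $L$ be near one. A regular triangle $T$ is then acute for every $|\cdot|_\phi$, and the point of $X$ nearest to any $z\in T$ is a vertex of $T$. Hence $\int_T(f_L-L^{-2}f_1)$ is a smooth function of $L$ and the three strains. It is symmetric in the strains and vanishes at $L=1$. By Taylor's formula, it equals
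$$\tfrac12\big(h(L)-L^{-2}h(1)\big)+b_L\sum_{\beta\subset T}s_\beta+O\Big((L-1)\sum_{\beta\subset T}s_\beta^2\Big),$$
where the constant term and $b_L$ are $O(L-1)$. Outside the regular triangles we use $f_L\ge L^{-2}f_1$. By (10),
$$\int_\Omega f_L\ge Nh(L)+L^{-2}(D-\sqrt N)-C(L-1)D ,$$
which gives the result for $L_1$ close enough to one. ∎

**Proposition 4.3.** *There are finitely many compactly supported displacements $U_i$, independent of $L$, such that $\sum_i\mathcal E(U_i)\le CD$ and, for every $L\ge1$,*
$$\int_\Omega f_L(z,X)\,dz\ge Nh(L)-CLD-CL\sum_i\mathcal E_L(U_i).$$

*Proof.* **Step 1: charts.** Choose a maximal family of points $z_i\in\{r\ge1000\}$ such that the discs $B(z_i,r_i/5)$ are disjoint, where $r_i=r(z_i)/100$. Since $r$ is 1-Lipschitz, the discs $B(z_i,r_i)$ cover $\{r\ge1000\}$, and the discs $B(z_i,50r_i)$ have bounded overlap. Put $D_i=\sum_{a\in X\cap B(z_i,50r_i)}\eta_a^2$. Using (9), we have
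$$D_i\le\eta_0^2,\qquad\sum_iD_i\le CD,\qquad\sum_{r_i\le t}r_i^2\le Ct^2D. \tag{11}$$

The disc $B(z_i,50r_i)$ is covered by regular triangles, six at each vertex. Map them successively onto triangles of $\Lambda$ by orientation-preserving affine maps. The disc is simply connected, so this defines a single-valued map $\Psi$. It is locally bi-Lipschitz with constant $1+C\eta_0$. Lifting the rays from $x_i=\Psi(z_i)$ gives an inverse branch $y$ on $B(x_i,40r_i)$.

By Fact 2.2(a), after a rigid motion of $X$, we have $\|\nabla y-I\|_2^2\le CD_i$ on this disc, and $y-\mathrm{id}$ has mean zero there. Rigid motions do not affect $f_L$. At the lattice points, multiply $y-\mathrm{id}$ by a cutoff that equals one on $B(x_i,10r_i)$, vanishes outside $B(x_i,20r_i)$, and has gradient $O(1/r_i)$. Let $U_i$ be the piecewise affine interpolant.

Poincaré's inequality gives $\mathcal E(U_i)\le CD_i$. Since $\nabla U_i$ is constant on triangles, $\|\nabla U_i\|_\infty\le C\eta_0$, with $C$ independent of $\eta_0$. We take $\eta_0$ small enough for Proposition 3.2 to apply. The map $y_i=\mathrm{id}+U_i$ is then a bi-Lipschitz homeomorphism of the plane. Inside $B(z_i,8r_i)$, the image of the lattice triangulation coincides with the regular triangulation of $X$.

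**Step 2: applying the lattice estimate.** Assign each $a\in X$ with $r(a)\ge1000$ to one disc $B(z_i,r_i)$ containing it. Let $B_i\subset\Lambda$ consist of the preimages under $y_i$ of the points assigned to $i$.

For $b\in B_i$, the set $y_i(b+H)$ is the polygon around $y_i(b)$ through the adjacent edge midpoints and triangle centroids. It does not depend on the chart. These polygons have disjoint interiors and, by (9), total area $N-O(D)$.

On $y_i(B_i+H)$ we have $f_L(\cdot,X)\ge f_{L,r_i}(\cdot,y_i(\Lambda))$, because points outside $B(z_i,8r_i)$ are at $|\cdot|_\phi$-distance at least $r_i/L$. Apply Proposition 3.2 in every chart. By (11) and (3), the truncation errors add up to at most
$$C\,\mathbb E\Big[\rho^2\sum_{r_i<2L\rho}r_i^2\Big]\le CL^2D\,\mathbb E\rho^4\le CLD .$$
It remains to prove that $\sum_i\sum_{b\in B_i}\ell_b(U_i)=O(LD)$.

**Step 3: the linear terms.** Proposition 3.1 and the Cauchy–Schwarz inequality give $\sum_{b\in B_i}|\ell_b(U_i)|\le Cr_i\sqrt{D_i}$. By (11), the charts with $r_i\le10L$ contribute $O(LD)$.

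In the other charts, each edge $b+\gamma$ occurring in $\ell_b$ is mapped to a regular edge $\beta$, and
$$s_\beta=\epsilon_{b+\gamma}(U_i)+O(|\nabla U_i|^2),$$
with the gradient taken on an adjacent triangle. These charts therefore contribute $\sum_\beta t_\beta s_\beta+O(D)$, where $t_\beta$ is the sum of the coefficients attached to $\beta$.

All points contributing to $t_\beta$ lie within $11L$ of $\beta$. The discs of radius $11L$ about them thus lie in the chart of any one of them. On a common disc, two charts differ by a symmetry of $\Lambda$, and $\sigma$ is invariant. Hence $t_\beta$ can be computed in one chart. If $\beta$ corresponds there to $\gamma_0$, then $t_\beta$ is a subsum of $\sum_{b\in\Lambda}\sigma_{\gamma_0-b}$. In particular, $|t_\beta|\le C$.

If $r\ge CL$ on $\beta$, with $C$ large, then no term is missing, and $t_\beta=\bar t:=\frac13\sum_\gamma\sigma_\gamma$. By (9), there are $O(L^2D)$ other edges. So (10) gives
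$$\Big|\sum_\beta t_\beta s_\beta\Big|\le|\bar t|\,\Big|\sum_\beta s_\beta\Big|+C(L^2D)^{1/2}\Big(\sum_\beta s_\beta^2\Big)^{1/2}\le CLD .\qquad∎$$

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that every probability measure $\nu$ on $[1,\infty)$ with $K(\nu)\le c_0$ satisfies*
$$\int_\Omega f_\nu(z,X)\,dz\ge Nh_\nu+\tfrac14D-\sqrt N .$$

*Proof.* Write $K=K(\nu)$. Then $\int_{[L_1,\infty)}L\,d\nu\le K/\log L_1\le CK$. For $0<|k|<\frac14$, splitting at $T=|k|^{-1/2}$ gives
$$\int_{[L_1,\infty)}L\min(1,L|k|)^2d\nu\le CK|k|+\frac{2K}{\log(1/|k|)} .$$
For $|k|\ge\frac14$, the logarithm in $\mathcal E_L$ is bounded. Hence $\int_{[L_1,\infty)}L\,\mathcal E_L(U_i)\,d\nu\le CK\mathcal E(U_i)$.

Integrate Proposition 4.2 over $L<L_1$ and Proposition 4.3 over $L\ge L_1$. The result is
$$\int_\Omega f_\nu\ge Nh_\nu+(\tfrac12-CK)D-\sqrt N ,$$
and it suffices to take $c_0$ small. ∎

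## 5. Planar quantization when $K$ is large and the elements lie on a rippled lattice

For a doubly periodic set $Y$, let $\bar f_L(Y)$ and $\bar f_\nu(Y)$ be the means of $f_L(\cdot,Y)$ and $f_\nu(\cdot,Y)$ over a period. Take $0<k\le\frac12$ with $kl/\pi$ rational, and put
$$U(x)=(0,\sin(kx_1+\tau)),\qquad y_\varepsilon=\mathrm{id}+\varepsilon U .$$
The map $y_\varepsilon$ preserves area, and $y_\varepsilon(\Lambda)$ is doubly periodic with density one. Let $h_\varepsilon(L)$ be the mean of $\bar f_L(y_\varepsilon(\Lambda))$ over the phase $\tau\in[0,2\pi)$, and define
$$Q_k(L)=\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}\big(h_\varepsilon(L)-h(L)\big).$$

**Proposition 5.1.** *(i) For all $L$ and $\varepsilon$, we have $h_\varepsilon(L)\le h(L)+\varepsilon^2$.*

*(ii) If $L\ge4k^{-2}$, then $Q_k(L)\le1-ck^2L\log(1/k)$.*

*(iii) For all $L$, we have $Q_k(L)\le Ck^2L$.*

*Proof.* For $x\in a+\mathcal V$,
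$$d_\phi(x,y_\varepsilon(\Lambda))^2\le|x-y_\varepsilon(a)|_\phi^2-\Big(|x-y_\varepsilon(a)|_\phi^2-|x-y_\varepsilon(a+v)|_\phi^2\Big)_+ .$$
The mean of the first term over $\tau$ is at most $|x-a|_\phi^2+\varepsilon^2$. This proves (i).

For (ii), take $x=a+(\frac12-s)v+tw$ with $0\le s\le1$ and $|t|\le\frac13$. These points lie in $a+\mathcal V$, and $dx=ds\,dt$. The expression in parentheses equals $-2s|v|_\phi^2+\varepsilon p+O(\varepsilon s+\varepsilon^2)$, where
$$p=2t\langle w,U(a+v)-U(a)\rangle_\phi-\langle v,U(a+v)+U(a)\rangle_\phi .$$
The integral of its positive part in $s$, divided by $\varepsilon^2$, tends to $p_+^2/(4|v|_\phi^2)$. The two terms of $p$ are sinusoids in $\tau$ whose phases differ by $\pi/2$. Since $Aw=|w|_\phi^2Jv$, the mean of $p_+^2$ over $\tau$ is at least
$$4t^2|w|_\phi^4\,v_1^2\sin^2(kv_1/2).$$

Now let $v'\in\Lambda$ be primitive, with $|v'|\le1/k$ and first coordinate at least $|v'|/2$. Let $\phi$ be within $1/L$ of its direction. Then $|v'|_\phi^2\le2|v'|^2/L^2<1/L$, so we may take $v=v'$. In particular, different $v'$ give disjoint intervals of angles.

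On such an interval, $|w|_\phi^2\ge1/(2|v'|^2)$, so the mean of $p_+^2$ is at least $ct^2k^2$. After integration in $t$ and $\phi$, the vector $v'$ contributes a gain of at least $ck^2L/|v'|^2$. Primitive vectors have positive density in the sector, so $\sum|v'|^{-2}\ge c\log(1/k)$. Fatou's lemma gives (ii).

For (iii), put $u=kL\rho$. Let $\zeta:[0,\infty)\to[0,1]$ be a fixed smooth function, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set
$$\theta(x,\phi)=\zeta(u)\,\langle\nabla U(x)e_\phi,Je_\phi\rangle .$$
By (2), $u$ is Lipschitz in $\phi$, with $|\partial_\phi u|\le Lu$. For small $\varepsilon$, substitute $y_\varepsilon(x)$ for the point and $\phi+\varepsilon\theta$ for the angle. In the notation of Section 3, $h_\varepsilon(L)$ is at most the mean over $x,\phi,\tau$ of
$$(1+\varepsilon\theta')\,|R_{-\varepsilon\theta}(\xi+\varepsilon\,\delta U)|_\phi^2 .$$
We expand in $\varepsilon$. For fixed $L$ and $k$, the remainder is uniformly of order $\varepsilon^3$. The coefficient of $\varepsilon$ is linear in $U$, so its mean over $\tau$ vanishes. With $Y=\delta U-\theta J\xi$, the coefficient of $\varepsilon^2$ is at most
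$$|Y|_\phi^2+2\rho|\theta'||Y|_\phi+2\rho|\theta||\delta U| . \tag{12}$$

*Case 1: $u\le1$.* Here $|\theta|+|\theta'|\le Ck$ and $|\delta U|\le u$. The matrix $\nabla U(x)-\theta J$ preserves $\mathbb Re_\phi$. Note 2.1 and Taylor's formula give $|Y|_\phi\le C(k\rho+u^2)$. So (12) is at most $C(u^4+k^2L)$.

*Case 2: $u>1$.* Here $|\delta U|\le2$ and $|\theta||\xi|\le u\zeta(u)\le2$. Also $\rho|\theta'|\le C(1+u^2|\zeta'(u)|)\le C$. So (12) is at most $C$.

By Proposition 2.3(iii), the proportion of angles with $u>t$ is at most $Ck^2L/t^2$. Hence $\mathbb E\min(1,u^4)\le Ck^2L$, which proves (iii). ∎

**Theorem 5.2.** *There is an absolute constant $C_0$ such that, if $K(\nu)\ge C_0$, then some set $Y=y_\varepsilon(\Lambda)$ of the above form satisfies $\bar f_\nu(Y)<h_\nu$.*

*Proof.* Suppose that there is no such set. By Proposition 5.1(i) and the reverse Fatou lemma, $\int Q_k\,d\nu\ge0$ for every permitted $k$.

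First take $k\in[\frac14,\frac12]$. Parts (i) and (ii) give $c\int_{[64,\infty)}L\,d\nu\le1$. Hence $\int L\,d\nu\le C$.

Next let $T\ge64$, and take a permitted $k\in[2T^{-1/2},4T^{-1/2}]$. Then $T\ge4k^{-2}$ and $\log(1/k)\ge\frac16\log T$. Use (iii) for $L<T$, and (ii) with $1\le k^2L$ for $L\ge T$. This gives
$$0\le Ck^2\int L\,d\nu-ck^2\log T\int_{[T,\infty)}L\,d\nu .$$
So $\log T\int_{[T,\infty)}L\,d\nu\le C$. For $T<64$ the same bound follows from $\int L\,d\nu\le C$. Thus $K(\nu)\le C$, and any larger $C_0$ will do. ∎

## 6. Optimal sets and quantization coefficients

Let $P$ be admissible. A matrix with law $P$ can be generated from its eigenvalues and an independent Haar-distributed eigenbasis. The law of $X_n$ is invariant under rotations of the plane. Hence (1) gives the exact identity
$$n\big(V(P;\alpha_n)-V_\infty\big)=2\pi W\,\mathbf E f_\nu(0,X_n), \tag{13}$$
where $\mathbf E$ is the expectation over the random set. The Fell topology is compact and metrizable, so every subsequence of $(X_n)$ has a further subsequence that converges in law.

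**Proposition 6.1.** *Suppose that $X_n\to X$ in law along a subsequence. Then the law of $X$ is invariant under rigid motions, $X$ has at most one point per unit area on average, and along this subsequence*
$$\mathbf Ef_\nu(0,X)\le\liminf\mathbf Ef_\nu(0,X_n).$$

*Proof.* Rotation invariance passes to the limit. Given $t\in\mathbb R^2$, tilt the basis through the angle $|t|\sqrt{2\pi/n}$ in the direction $t$. This preserves the law of $X_n$. It acts on bounded sets as translation by $-t$, up to an error tending to zero. So the law of $X$ is translation invariant.

A hemisphere has area $2\pi$, so a bounded open set $O$ contains on average at most $|O|+o(1)$ points of $X_n$. The number of points in $O$ is lower semicontinuous in the Fell topology. So is $f_\nu(0,\cdot)$, by Fatou's lemma. The remaining assertions follow. ∎

**Proposition 6.2.** *Every doubly periodic set $Y$ of density one satisfies*
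$$\limsup_{n\to\infty} n(V_n-V_\infty)\le2\pi W\bar f_\nu(Y).$$

*Proof.* Identify $S$ with the unit sphere modulo $\pm1$. Divide it into $O(n^{1/2})$ geodesic triangles of diameter $O(n^{-1/4})$. In each triangle, keep the points of a copy of $\sqrt{2\pi/n}\,Y$, transferred by the exponential map from the tangent plane at one of its points. Add points at spacing $n^{-1/2}$ along the edges.

The resulting set has $n+O(n^{3/4})$ points and covering radius $O(n^{-1/2})$, with constants depending on $Y$. Its magnifications converge in law to a uniformly translated, rotated and possibly reflected copy of $Y$. On sets meeting a fixed closed disc, $f_\nu(0,\cdot)$ is bounded and continuous. The result follows from (13), which holds for sets of any finite cardinality, and the monotonicity of $V_n$. ∎

**Proof of Theorem 1.3.** Suppose first that $K(P)\ge C_0$. Theorem 5.2 and Proposition 6.2 give the strict inequality in (ii). Along an asymptotically hexagonal subsequence, (13) and Proposition 6.1 would give $\liminf n(V_n-V_\infty)\ge2\pi Wh_\nu$. So there is no such subsequence.

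Now suppose that $K(P)\le c_0$, and let $X$ be any subsequential limit of $X_n$. Propositions 6.1 and 6.2, with $Y=\Lambda$, give $\mathbf Ef_\nu(0,X)\le h_\nu$.

Let $\Omega_R$ be a square of side $R$. Take the points of $X$ in its interior. Add order $R^{3/2}$ interior points close to the boundary, so that every boundary point is within $R^{-1/2}$ of one of them. Call the resulting set $Y_R$, let $N$ be its cardinality, and put $\mu_R=N/R^2$. Then $N\ge R$ for large $R$, and $\mathbf E\mu_R\le1+o(1)$.

A segment from $z\in\Omega_R$ to an outside point crosses the boundary. Hence $d_\phi(z,Y_R)\le d_\phi(z,X)+R^{-1/2}$ for all $L$ and $\phi$. Apply Theorem 4.4 to $\sqrt{\mu_R}\,Y_R$ and take expectations. Translation invariance and Minkowski's inequality give
$$\mathbf E\Big[\mu_R^{-1}\Big(h_\nu+\frac D{4N}-R^{-1/2}\Big)\Big]\le\big(\sqrt{h_\nu}+R^{-1/2}\big)^2 .$$
Since $h_\nu>0$, it follows that $\mathbf E(\mu_R+\mu_R^{-1}-2)\to0$. So $\mu_R\to1$ in probability. The same inequality then shows that $D/N\to0$ in probability.

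Fix a small $\varepsilon>0$. By Proposition 4.1, the rescaled cells with $\eta_a>\varepsilon$ have total area at most $C\varepsilon^{-2}D$. Thus, with probability tending to one, a uniform point of $\Omega_R$ lies farther than $10$ from the boundary, in a cell that is $C\varepsilon$-close to a regular hexagon of area one centred at its generator. Such a cell is also a Voronoi cell of $X$.

Use translation invariance and let $\varepsilon\to0$. Almost surely, the cell of $X$ containing any given point is a regular hexagon of area one centred at its generator. Applying this to all rational points shows that $X$ is a rigid image of $\Lambda$. Invariance under rigid motions then determines its law.

All subsequential limits therefore agree, and $(\alpha_n)$ is asymptotically hexagonal. Finally, (13) and Propositions 6.1 and 6.2 give $n(V_n-V_\infty)\to2\pi Wh_\nu$. ∎

### 6.3. Observations and conclusions

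1. For concentric circles, the optimal pattern is the same for every orbit. On the Veronese surface it is not. The uniform distribution on an orbit with $\lambda_1>\lambda_2$ gives a hexagonal pattern when $L\log L\le c_0$, and does not when $L\log L\ge C_0$.

2. The hexagonal pattern is not stable in total variation, even among compactly supported admissible measures with densities. It is stable under a sufficiently small admixture of any fixed admissible measure with $K<\infty$.

3. For stability under admixture, $\int L\log L\,d\nu<\infty$ is sufficient and $\int L\,d\nu<\infty$ is necessary. Neither is the exact condition, as the cases $p=2$ and $1<p<2$ of Example 1.5 show.

## 7. Future directions

When $K$ is large, Section 5 supplies a competitor but does not identify the optimal pattern. For single orbits, it would be interesting to find the first value of $L$ at which the hexagonal lattice ceases to be optimal, and the pattern that replaces it.

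Our proofs use the uniform distribution of the long axis of the ellipse. For a surface in $\mathbb R^3$, the axes are tied to the principal directions. The orientation of the lattice then becomes part of the optimization, and the corresponding criterion remains to be found.

## References

[BC] D. P. Bourne and R. Cristoferi, *Asymptotic optimality of the triangular lattice for a class of optimal location problems*, Comm. Math. Phys. 387 (2021); arXiv:2012.12129.

[BPT] D. P. Bourne, M. A. Peletier and F. Theil, *Optimality of the triangular lattice for a particle system with Wasserstein interaction*, Comm. Math. Phys. 329 (2014).

[CDM] S. Conti, G. Dolzmann and S. Müller, *Korn's second inequality and geometric rigidity with mixed growth conditions*, Calc. Var. Partial Differential Equations 50 (2014).

[FJM] G. Friesecke, R. D. James and S. Müller, *A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity*, Comm. Pure Appl. Math. 55 (2002).

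[FT] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.

[G] P. M. Gruber, *Optimal configurations of finite sets in Riemannian 2-manifolds*, Geom. Dedicata 84 (2001).

[GFT] G. Fejes Tóth, *A stability criterion to the moment theorem*, Studia Sci. Math. Hungar. 38 (2001).

[GL] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer, 2000.

[N] D. J. Newman, *The hexagon theorem*, IEEE Trans. Inform. Theory 28 (1982).

[PR] M. Pandey and M. K. Roychowdhury, *Constrained quantization for probability distributions*, arXiv:2305.11110.

[Q] C. Qian, *Asymptotics of constrained quantization for compactly supported measures*, arXiv:2505.10801.

[T] F. Theil, *A proof of crystallization in two dimensions*, Comm. Math. Phys. 262 (2006).

[ZDR] J. Zheng, E. R. Duni and B. D. Rao, *Analysis of multiple-antenna systems with finite-rate feedback using high-resolution quantization theory*, IEEE Trans. Signal Process. 55 (2007).
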